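# Quantization with the Configurations of ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rectifier network attaches to each signal a binary word, its configuration, which records the active neurons. We ask how accurately a signal that is uniformly distributed on a box can be recovered from this word, given the number of words in use. For one hidden layer, at high resolution and in every dimension, no choice of width, weights and biases improves on rounding the coefficients in an orthonormal basis: the optimal normalized mean squared error is $1/12$. Thus hyperplane arrangements, and with them scalar quantized frame expansions, have no space-filling gain. The proof rests on a sharp inequality between the volume, the second moment and the flag numbers of a convex polytope. The bound persists if configurations of vanishing total probability may be discarded. In that model, two hidden layers approach the Shannon limit $1/(2\pi e)$ on suitable high-dimensional boxes, and three hidden layers approach it on the cube.

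## 1 Introduction

A feedforward network with rectified linear units (ReLU) splits its input space into convex polytopes and acts on each as an affine map. Heinecke and Hwang [1] label these polytopes by binary *configurations*. They place deep networks at the end of a development that leads from orthonormal bases through frames to learned representations. A configuration is a finite description of the signal, so every such network is also a quantizer, and this suggests a test of that development. For a given number of configurations, does a redundant frame describe a signal more accurately than an orthonormal basis? Does a deep network do better than a frame? Estimates of the number of regions, as in [2], cannot decide this, because the answer depends on their shape. Section 2 recalls the background, and Section 3 answers both questions for uniformly distributed signals at high resolution.

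Our first main result (Theorem 6) is that the normalized distortion of a network with one hidden layer is asymptotically at least $1/12$, the value for an orthonormal basis. The error term depends neither on the dimension nor on the width. The result follows from an inequality for polytopes (Theorem 3), which also shows that the cube has the least normalized second moment among all combinatorial cubes.

Our second main result (Theorem 9) is that bounded depth suffices, in high dimensions, to recover the whole $1.53$ dB by which unrestricted vector quantizers outperform orthonormal bases. Both results use a model in which configurations of arbitrarily small total probability may be left out of the count. This strengthens the lower bound, but our constructions depend on it.

## 2 From scalar quantization to quantized frames and deep configurations

Let $\mathbf X$ be uniformly distributed on a convex polytope $B\subset\mathbb R^n$. A *partition* $\mathcal P$ of $B$ is a finite family of $n$-dimensional convex polytopes, its *cells*, with disjoint interiors and union $B$. If there are $K$ cells and $\mathbf c(P)$ is the centroid of $P$, the *distortion* and the *normalized distortion* are
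$$D(\mathcal P)=\frac1{n|B|}\sum_{P\in\mathcal P}\int_P\|\mathbf x-\mathbf c(P)\|^2\,d\mathbf x,\qquad G(\mathcal P)=\Big(\frac K{|B|}\Big)^{2/n}D(\mathcal P).$$

*Orthonormal bases and vector quantizers:* Rounding the coefficients in an orthonormal basis produces congruent cubes, for which $G=1/12$. Gaussians maximize differential entropy at given variance, so every quantizer satisfies
$$\log|B|-H(\text{cell of }\mathbf X)\le\frac n2\log(2\pi eD),\qquad\text{and hence}\qquad G\ge\frac1{2\pi e}.\tag{1}$$
Optimal quantizers approach this bound in high dimensions [3]. The resulting saving in rate,
$$\Gamma=\tfrac12\log(\pi e/6),$$
is about $0.2546$ bit per coordinate, or $1.53$ dB. It is called the space-filling gain [4].

*Frames and hyperplane arrangements:* If each coefficient of a frame expansion is compared with finitely many thresholds, the cells are those of a hyperplane arrangement. The classical lower bounds for such schemes count the cells and then apply a bound valid for arbitrary quantizers [5, 6], so they do not detect a loss due to shape. Sloane and Beferull-Lozano [7] computed the distortion of several overlays of simple lattice quantizers and found a gain over lattice quantizers unlikely. Baccelli and O'Reilly [8] analyzed Poisson hyperplane arrangements. We know of no earlier determination of the optimal constant over all arrangements in any dimension $n\ge3$.

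*Moments and faces of polytopes:* In the plane one can follow Fejes Tóth [9] and compare each cell with the regular polygon that has the same number of sides. In higher dimensions, dissections into one simplex per flag were used by Rogers [10] to bound packing densities and by Conway and Sloane [11] to compute second moments. Fukuda, Saito, Tamura and Tokuyama [12] bounded the average face numbers of an arrangement by those of a cube. We combine these ideas. The new ingredients are a random flag whose centroids form a martingale, and a weighting of the face dimensions that makes the resulting estimate exact for cubes.

*Deep representations:* As in [1], an $L$-layer ReLU representation is a map
$$\mathcal M_L=M_L\circ\rho\circ M_{L-1}\circ\cdots\circ\rho\circ M_1,$$
with affine maps $M_i$ and the componentwise rectifier $\rho(t)=\max(0,t)$. It has $L-1$ hidden layers, whose widths are arbitrary. The configuration $\theta(\mathbf x)$ has one bit per hidden neuron, equal to $1$ when the input of that neuron is positive. The view of ReLU regions as quantization cells is due to Balestriero and Baraniuk [13].

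**Notation:** A *box* is a product of compact intervals, and $s(B)$ is its shortest side. We write $|F|$ for the volume of a polytope in its own dimension, with $|F|=1$ for a point. Logarithms are natural, $H$ is entropy and $\mathsf h$ is differential entropy. The increasing order statistics of $d$ independent uniform variables on $[0,1]$ are $U_{1:d},\dots,U_{d:d}$. Those of the absolute values of $d$ independent standard Gaussians are $Z_{1:d},\dots,Z_{d:d}$.

We use two standard facts [14]. Gibbs' inequality says that $H(Y)\le-\mathbb E\log\omega(Y)$ for every probability vector $\omega$, and likewise for densities. The entropy power inequality says that if $\boldsymbol\xi\in\mathbb R^k$ has $\mathsf h(\boldsymbol\xi)=\frac k2\log(2\pi ev)$ and $\boldsymbol\zeta$ is an independent standard Gaussian vector, then $\mathsf h(\boldsymbol\xi+\sqrt t\,\boldsymbol\zeta)\ge\frac k2\log(2\pi e(v+t))$.

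## 3 Distortion of ReLU configurations

**Configuration quantizers:** An *$L$-layer quantizer of size $K$* on a box $B$ consists of an $L$-layer ReLU representation, a list of at most $K$ of its configurations, and a point $\mathbf c_\theta\in B$ for each listed $\theta$. Its *overload* is the probability that $\theta(\mathbf X)$ is not listed. Its distortion is
$$\tfrac1n\,\mathbb E\big[\|\mathbf X-\mathbf c_{\theta(\mathbf X)}\|^2;\ \theta(\mathbf X)\text{ listed}\big].$$
Take the infimum of this distortion over all such quantizers with overload at most $\varepsilon$, and let $D_L(B,K)$ be its limit as $\varepsilon\downarrow0$. Put
$$G_L(B,K)=(K/|B|)^{2/n}D_L(B,K).$$
Treating the unlisted signals as one further cell changes entropy and distortion by amounts that vanish with $\varepsilon$. Hence (1) gives $G_L(B,K)\ge1/(2\pi e)$.

**Example 1.** One hidden layer with neuron inputs $x_i-t$, for suitable thresholds $t$, realizes any rectangular grid without overload. For a deeper example let $B=[-1,1]^2$ and $T\ge1$. Give the first layer the inputs $x_1$ and $x_2+2$, and the second layer the input
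$$\rho(x_2+2)-2-T\rho(x_1)=x_2-T\rho(x_1).$$
This neuron bisects the left half of $B$ and cuts a triangle of probability $1/(8T)$ from the right half. Omitting the triangle and letting $T\to\infty$ leaves three cells that meet in a T-junction.

We first relate the distortion of a partition to its faces, and then apply this relation to networks.

### 3.1 Second moments of polytopes

Let $\mathcal P$ be a partition of a convex polytope $B\subset\mathbb R^n$. A *$d$-chain* is a sequence $F_d\subset\dots\subset F_n$ in which $F_n$ is a cell and $F_j$ is a $j$-dimensional face of $F_n$. A $0$-chain is a *flag*. The number of $d$-chains of one cube is
$$\kappa_{n,d}=2^{n-d}\,n!/d!.$$

We draw a random flag as follows. Choose $F_n$ with probability $|F_n|/|B|$. Given $F_j$, dissect it into pyramids over its facets with apex $\mathbf c(F_j)$, and choose $F_{j-1}$ with probability proportional to the volume of its pyramid. Put
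$$\mathbf v_j=\mathbf c(F_{j-1})-\mathbf c(F_j),\qquad a_j=\operatorname{dist}(\mathbf c(F_j),\operatorname{aff}F_{j-1})\le\|\mathbf v_j\|,\qquad\beta_j=\mathbb E\|\mathbf v_j\|^2.$$
The transition probability is $a_j|F_{j-1}|/(j|F_j|)$. A flag therefore has probability $a_1\cdots a_n/(n!|B|)$, and
$$H(F_0,\dots,F_n)=\log(n!|B|)-\sum_{j=1}^n\mathbb E\log a_j.\tag{2}$$
The pyramids have centroids $\mathbf c(F_j)+\frac j{j+1}\mathbf v_j$, whose volume-weighted average is $\mathbf c(F_j)$. Thus $\mathbb E[\mathbf v_j\mid F_j,\dots,F_n]=\mathbf 0$, and consequently
$$\mathbb E\langle\mathbf v_i,\mathbf v_j\rangle=0\qquad(i\ne j).\tag{3}$$
The simplices $\operatorname{conv}\{\mathbf c(F_0),\dots,\mathbf c(F_n)\}$ form the barycentric subdivisions of the cells and have volumes $a_1\cdots a_n/n!$. With order statistics independent of the flag, the point
$$\mathbf X=\mathbf c(F_n)+\sum_{j=1}^nU_{j:n}\mathbf v_j\tag{4}$$
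is uniform on the chosen simplex, and hence uniform on $B$. By (3),
$$nD(\mathcal P)=\sum_{j=1}^n\mathbb E[U_{j:n}^2]\,\beta_j.\tag{5}$$

We shall obtain one entropy estimate for each face dimension $d$. The next lemma supplies the weights with which to combine them. For $0\le d\le n$, let $z_{j,d}=\mathbb EZ_{j:d}^2$ if $j\le d$, and $z_{j,d}=1$ if $j>d$.

**Lemma 2.** *For every $n$ there are $\lambda_0,\dots,\lambda_n\ge0$ with sum $1$ such that*
$$\sum_{d=0}^n\lambda_dz_{j,d}=3\,\mathbb EU_{j:n}^2\qquad(j=1,\dots,n).$$

*Proof.* Let $q$ be the quantile function of the absolute value of a standard Gaussian. Then $q(0)=0$, $q'=\sqrt{\pi/2}\,e^{q^2/2}$ and $q''=q(q')^2$, so all derivatives of $q$ are nonnegative on $[0,1)$. By Bernstein's theorem, such a function is the sum of its Maclaurin series on $[0,1)$ [15, Chapter IV]. Since $\int_0^1q^2=1$, we can write
$$g:=q^2-1=\sum_{k\ge2}p_kf_k,\qquad f_k(u)=(k+1)u^k-1,\qquad p_k\ge0,\quad\sum_kp_k=1.$$
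Extend these functions by zero to $u>1$. For $k>2$ and $0<u\le1$,
$$\frac{k(k-2)}2\int_u^1\Big(\frac{3u^2}{r^2}-1\Big)r^{k-1}dr=\frac{3k}2u^2-\frac{k-2}2-(k+1)u^k.$$
This gives the following identity, which is trivial for $k=2$:
$$f_k(u)=f_2(u)+\frac{k(k-2)}2\int_0^1\big(f_2(u)-f_2(u/r)\big)r^{k-1}dr.\tag{6}$$

Define $T_df\in\mathbb R^n$ by $(T_df)_j=\mathbb Ef(U_{j:d})$ for $j\le d$, and $(T_df)_j=0$ otherwise. Conditioning on how many of the $d$ uniform variables lie in $[0,r]$ gives
$$T_d[f_2(\cdot/r)]=\sum_{m=0}^d\binom dmr^m(1-r)^{d-m}\,T_mf_2.$$
By (6), therefore,
$$T_df_k=T_df_2+\sum_{m<d}c_{k,m}(T_df_2-T_mf_2)$$
with coefficients $c_{k,m}\ge0$ that satisfy
$$\sum_{m<d}c_{k,m}=\frac{k(k-2)}2\int_0^1(1-r^d)r^{k-1}dr\le\frac d2.$$
Average over $k$ with the weights $p_k$, using monotone convergence for $g+1$. With the finite nonnegative numbers $c_m=\sum_kp_kc_{k,m}$ we obtain
$$T_df_2=\frac{T_dg+\sum_{m<d}c_mT_mf_2}{1+\sum_{m<d}c_m}.$$
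Since $T_0f_2=T_0g=\mathbf 0$, induction on $d$ shows that $T_nf_2$ is a convex combination of $T_0g,\dots,T_ng$. This is the claim, because $(T_dg)_j=z_{j,d}-1$ and $(T_nf_2)_j=3\mathbb EU_{j:n}^2-1$. ∎

**Theorem 3.** *Every partition $\mathcal P$ of a convex polytope $B\subset\mathbb R^n$ satisfies*
$$\log|B|-\frac n2\log\big(12D(\mathcal P)\big)\le\sum_{d=0}^n\lambda_d\big(H(F_d,\dots,F_n)-\log\kappa_{n,d}\big).\tag{7}$$
*Equality holds if the cells are congruent cubes.*

*Proof.* Both sides are invariant under dilations, so assume $D(\mathcal P)=1/3$. The left side is then $\log(|B|/2^n)$.

Fix $d\ge1$ and a face $F_d$. As $(F_0,\dots,F_{d-1})$ runs through the flags of $F_d$, the cones
$$\Big\{\sum_{j\le d}t_j\mathbf v_j:\ 0\le t_1\le\dots\le t_d\Big\}$$
tile the $d$-dimensional linear space parallel to $F_d$, since they are the cones at $\mathbf c(F_d)$ of its barycentric simplices. Their standard Gaussian measures $\omega$ therefore sum to $1$.

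The map $\mathbf t\mapsto\sum t_j\mathbf v_j$ has Jacobian $a_1\cdots a_d$. The vector $(Z_{j:d})_{j\le d}$ has density $2^dd!(2\pi)^{-d/2}e^{-\|\mathbf t\|^2/2}$ on $\{0\le t_1\le\dots\le t_d\}$. Hence
$$\omega=\frac{a_1\cdots a_d}{2^dd!}\;\mathbb E_Z\exp\Big(\frac12\sum_{j\le d}Z_{j:d}^2-\frac12\Big\|\sum_{j\le d}Z_{j:d}\mathbf v_j\Big\|^2\Big).$$
Apply Jensen's inequality to $\mathbb E_Z$ and average over the flag. The cross terms vanish by (3), and Gibbs' inequality gives
$$H(F_0,\dots,F_{d-1}\mid F_d,\dots,F_n)\le-\mathbb E\log\omega\le\log(2^dd!)-\sum_{j\le d}\mathbb E\log a_j+\frac12\sum_{j\le d}z_{j,d}(\beta_j-1).$$
For $d=0$ both ends of this inequality are zero. Subtract it from (2), and use $\mathbb E\log a_j\le\frac12(\beta_j-1)$ for $j>d$. The result is
$$H(F_d,\dots,F_n)-\log\kappa_{n,d}\ge\log\frac{|B|}{2^n}-\frac12\sum_{j=1}^nz_{j,d}(\beta_j-1).$$
Now average over $d$ with the weights $\lambda_d$. By Lemma 2 and (5), the last sum becomes
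$$3\sum_j\mathbb E[U_{j:n}^2](\beta_j-1)=3nD(\mathcal P)-n=0,$$
which proves (7). For $K$ congruent cubes all $d$-chains are equally likely, and both sides equal $\log K$. ∎

Taking a single cell, and bounding each entropy by the logarithm of the number of outcomes, gives the following.

**Corollary 4.** *If a convex $n$-polytope $P$ has $\Phi_d$ $d$-chains for $d=0,\dots,n$, then*
$$\frac{\int_P\|\mathbf x-\mathbf c(P)\|^2d\mathbf x}{n|P|^{1+2/n}}\ge\frac1{12}\prod_{d=0}^n\Big(\frac{\kappa_{n,d}}{\Phi_d}\Big)^{2\lambda_d/n}.$$
*In particular, the cube minimizes the left side among all polytopes combinatorially equivalent to it.*

### 3.2 One hidden layer

The regions of one hidden layer are the cells of a hyperplane arrangement. We need a version for chains of the bound in [12], and include its short proof. General position is not assumed.

**Lemma 5.** *Suppose that $K$ cells of a finite hyperplane arrangement meet an open convex set $\Omega\subset\mathbb R^n$. Then at most $\kappa_{n,d}K$ of its $d$-chains have $F_d\cap\Omega\ne\emptyset$.*

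*Proof.* Let $\nu_j$ count the $j$-dimensional faces that meet $\Omega$. We first prove $\nu_{n-1}\le n\nu_n$ by induction on $n$ and on the number of hyperplanes. This is trivial for $n=0$ and for the empty arrangement.

Add a hyperplane $E$ that meets $\Omega$, and let $\nu'_j$ be the face numbers of the arrangement induced on $E\cap\Omega$. Then $\nu_n$ increases by $\nu'_{n-1}$. Each old $(n-1)$-face that is split inside $\Omega$ yields its own $(n-2)$-face in $E$. So $\nu_{n-1}$ increases by at most $\nu'_{n-1}+\nu'_{n-2}\le n\nu'_{n-1}$, as required.

The lemma is trivial for $d=n$. If $d<n$, a chain is determined by the hyperplane containing $F_{n-1}$, a $d$-chain of the arrangement induced on that hyperplane, and one of its two sides. By induction on $n$, the number of chains is at most $2\kappa_{n-1,d}\,\nu_{n-1}\le2n\kappa_{n-1,d}K=\kappa_{n,d}K$. ∎

The boundary of a box creates further chains, and in high dimensions almost every cell may touch that boundary. We control its effect by the continuous nondecreasing function
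$$\delta(x)=p\log\frac{4e}p,\qquad p=\min\{1,7x^{1/5}\},$$
which tends to $0$ as $x\downarrow0$.

**Theorem 6.** *Let $n\ge1$ and let $B\subset\mathbb R^n$ be a box.*

*(i) For every $K$,*
$$G_2(B,K)\ge\frac1{12}\exp\Big(-2\,\delta\big(D_2(B,K)/s(B)^2\big)\Big).$$

*(ii) $\displaystyle\lim_{K\to\infty}G_2(B,K)=\frac1{12}$.*

*Proof.* (i) *Removing the overload.* Take a sequence of two-layer quantizers of size $K$ whose overloads tend to $0$ and whose distortions tend to $D_2(B,K)$. We may assume that all listed regions have positive volume in $B$. For each pair of listed configurations, retain one neuron that distinguishes them. This leaves at most $\binom K2$ oriented hyperplanes, all meeting $B$. Pass to a subsequence along which the number of hyperplanes and the listed sign patterns on them are constant, and the hyperplanes and reconstruction points converge.

The subsets of $B$ with these sign patterns are disjoint and contain the listed regions. They exceed those regions in total probability by at most the overload. Their indicators converge almost everywhere to those of the corresponding sets of the limiting arrangement $\mathcal A$, which therefore fill $B$ up to a null set. Thus $\mathcal A$ partitions $B$ into at most $K$ cells, with distortion at most $D_2(B,K)$. Since $\delta$ is nondecreasing, it suffices to prove
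$$\log\frac{|B|}K-\frac n2\log(12D)\le n\,\delta\big(D/s(B)^2\big)\tag{8}$$
for the distortion $D$ of this partition.

*Positioning the box.* Put $\Omega=\operatorname{int}B$, and replace $B$ by a generic translate of $(1-\varepsilon)B$ inside $\Omega$. The distortion grows by a factor of at most $(1-\varepsilon)^{-n}$, so (8) for the smaller boxes implies (8) for the original one as $\varepsilon\downarrow0$. After a dilation we may assume the following:

- $s(B)=1$, the box $B$ lies in an open convex set $\Omega$, and at most $K$ cells of $\mathcal A$ meet $\Omega$.
- Whenever an intersection of hyperplanes of $\mathcal A$ meets the affine hull of a face of $B$, their codimensions add.

For a face $F$ of a cell in $B$, let $S(F)$ be the smallest face of $B$ containing it, and let $i(F)=\operatorname{codim}S(F)$. Let $E(F)$ be the intersection of the hyperplanes of $\mathcal A$ that contain $F$. Then $\operatorname{aff}F=E(F)\cap\operatorname{aff}S(F)$, so $n-\dim F=\operatorname{codim}E(F)+i(F)$. Along a flag this implies
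$$i(F_d)\le i(F_0)\le m+i(F_m)\qquad(0\le d,m\le n).\tag{9}$$

*Bounding the influence of the boundary.* We claim that the random flag satisfies
$$\mathbb E\,i(F_d)\le pn,\qquad p=\min\{1,7D^{1/5}\}.\tag{10}$$
We may assume that $u:=D^{1/5}<1/7$. Put $m=\lfloor un\rfloor$. For $j>m$,
$$\mathbb EU_{j:n}^2=\frac{j(j+1)}{(n+1)(n+2)}\ge\frac{u^2}4.$$
By (3), (4) and (5),
$$\mathbb E\|\mathbf X-\mathbf c(F_m)\|^2=\sum_{j\le m}\mathbb E[U_{j:n}^2]\beta_j+\sum_{j>m}\mathbb E[(1-U_{j:n})^2]\beta_j\le\frac{4nD}{u^2}.$$
Suppose $F_m$ lies in a facet of $B$ orthogonal to the $l$-th axis. Then either $X_l$ is within $u$ of an end of its interval, an event of probability at most $2u$, or $|X_l-\mathbf c(F_m)_l|\ge u$. Markov's inequality and summation over $l$ give
$$\mathbb E\,i(F_m)\le2un+4nD/u^4=6un.$$
Together with (9), this proves (10).

*Counting chains.* Fix a face $S$ of $B$ of codimension $i$. Add to $\mathcal A$ the $i$ facet hyperplanes of $B$ that contain $S$. At most $2^iK$ cells of the enlarged arrangement meet $\Omega$.

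In a $d$-chain with $S(F_d)=S$, no $F_j$ lies in any other facet of $B$. Hence each $F_j$ is the intersection of $B$ with a $j$-dimensional face of the enlarged arrangement. These faces form a chain, which determines the original one. By Lemma 5 there are at most $2^i\kappa_{n,d}K$ chains with $S(F_d)=S$, so
$$H(F_d,\dots,F_n)\le\log(\kappa_{n,d}K)+H(S(F_d))+\mathbb E\,i(F_d)\log2.$$

A face of $B$ is specified by declaring each coordinate free, minimal or maximal. Let $p_l$ be the probability that coordinate $l$ is not free in $S(F_d)$. The binary entropy of $p_l$ is at most $p_l\log(e/p_l)$. The last two terms above therefore sum to at most
$$\sum_{l=1}^np_l\log\frac{4e}{p_l}\le n\,\delta(D),$$
where we used (10) and the fact that $x\log(4e/x)$ is concave and increasing on $[0,1]$. Inserting this in Theorem 3 proves (8).

(ii) Grids with nearly cubical cells give $\limsup_KG_2(B,K)\le1/12$. In particular $D_2(B,K)\to0$, and (i) gives the matching lower bound. ∎

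### 3.3 Several hidden layers

Say that a partition of a box is made in *$r$ rounds* if it arises from the box by $r$ repetitions of the following step: each current cell is subdivided by its own finite, possibly empty, hyperplane arrangement. Example 1 extends to all such partitions.

**Proposition 7.** *If a partition $\mathcal P$ of a box $B$ has $K$ cells and is made in $r$ rounds, then $D_L(B,K)\le D(\mathcal P)$ for every $L\ge r+1$.*

*Proof.* By adding empty rounds, assume $L=r+1$. Translate $B$ into $(0,\infty)^n$, so that $n$ permanently active neurons in each layer can carry $\mathbf x$. Choose a compact subset $E$ of the union of the interiors of the final cells that meets each of them and satisfies $|B\setminus E|\le\varepsilon|B|$.

For each cell $C$ present after round $i$ we construct a continuous function $\gamma_C\ge0$ on $B$. It will vanish exactly on $C$ and be affine in the outputs of layer $i$. Start with $\gamma_B=0$.

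For each such $C$, give layer $i+1$ a neuron with input $1+\gamma_C$. For each hyperplane $\{\ell=0\}$ used to subdivide $C$, add two neurons with inputs $\pm\ell-T\gamma_C$. Choose $T>0$ so large that these two inputs are negative on the compact set $E\setminus C$. For a subcell $C'=\{\mathbf x\in C:\sigma_\ell\ell(\mathbf x)\ge0\text{ for all }\ell\}$, with signs $\sigma_\ell=\pm1$, the function
$$\gamma_{C'}=\gamma_C+\sum_\ell\rho(-\sigma_\ell\ell-T\gamma_C)$$
has the required properties.

On $E$, the configuration is constant within each final cell. It differs between two final cells, because a hyperplane used in their last common ancestor separates them. List these $K$ configurations and reconstruct by the centroids of the cells. The overload is at most $\varepsilon$, and the distortion is at most $D(\mathcal P)+\varepsilon\operatorname{diam}(B)^2$. ∎

We next construct one layer that has the full space-filling gain when rate is measured by entropy instead of by the number of cells. It consists of many rarely active neurons. The efficiency of rare, extreme projections is familiar from Gaussian source coding [16], and the linear estimator below is standard in one-bit sensing [17].

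**Lemma 8.** *For every $\eta>0$ there are a dimension $k$, a rational $\Delta\in(0,\eta)$ and a finite hyperplane arrangement with the following property. Its partition of $[0,1]^k$ has distortion at most $\Delta^2/12$, and the cell of a uniform point has entropy at most $k(\log(1/\Delta)-\Gamma+\eta)$.*

*Proof.* Let $\varphi$ and $\Psi$ be the standard Gaussian density and upper tail. Fix a small $\sigma>0$ and put $t=\sigma^3$. For a large threshold $\tau$, to be chosen below, put
$$p=\Psi(\tau),\qquad\alpha=\frac p{\sigma^2\varphi(\tau)^2},\qquad N=\lceil\alpha k\rceil.$$
Let $\boldsymbol\xi$ be uniform on $I^k$, where $I=[-\sqrt3,\sqrt3]$. Let $\mathbf W$ be independent of $\boldsymbol\xi$, with independent rows $\mathbf w_1,\dots,\mathbf w_N$ of law $\mathcal N(0,\mathbf I/k)$. The configuration $Y$ has the bits $Y_i=\mathbf 1\{\langle\mathbf w_i,\boldsymbol\xi\rangle>\tau\}$.

*Distortion.* Write $r=\|\boldsymbol\xi\|/\sqrt k$. Splitting $\mathbf w_i$ into its components along and orthogonal to $\boldsymbol\xi$ gives
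$$\mathbb E[Y_i\mathbf w_i\mid\boldsymbol\xi]=\frac{\varphi(\tau/r)}{\sqrt k}\frac{\boldsymbol\xi}{\|\boldsymbol\xi\|},\qquad\mathbb E[Y_i\|\mathbf w_i\|^2\mid\boldsymbol\xi]\le\Psi(\tau/r)+\frac1k.$$
The estimator $\hat{\boldsymbol\xi}=\frac k{N\varphi(\tau)}\sum_iY_i\mathbf w_i$ thus satisfies
$$\frac1k\mathbb E\|\hat{\boldsymbol\xi}-\boldsymbol\xi\|^2\le\mathbb E\Big[\Big(\frac{\varphi(\tau/r)}{\varphi(\tau)}-r\Big)^2+\frac{\Psi(\tau/r)+1/k}{\alpha\varphi(\tau)^2}\Big]\longrightarrow\sigma^2\tag{11}$$
as $k\to\infty$, since $r$ is bounded and tends to $1$ in probability. Reconstruction by centroids does at least as well.

*Entropy given a noisy signal.* Let $\tilde{\boldsymbol\xi}=\boldsymbol\xi+\sqrt t\,\boldsymbol\zeta$, with $\boldsymbol\zeta$ an independent standard Gaussian vector, and let $S_i=\mathbf 1\{\langle\mathbf w_i,\tilde{\boldsymbol\xi}\rangle>\tau-\sqrt\tau\}$. Then
$$H(Y\mid\tilde{\boldsymbol\xi},\mathbf W)\le N\,H(Y_1\mid S_1).$$
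As $k\to\infty$, the pair $(Y_1,S_1)$ converges in law to
$$Y^*=\mathbf 1\{A>\tau\},\qquad S^*=\mathbf 1\{A+\sqrt tA'>\tau-\sqrt\tau\},$$
where $A$ and $A'$ are independent standard Gaussians. Put
$$p'=\mathbb P(S^*=1)=\Psi\Big(\frac{\tau-\sqrt\tau}{\sqrt{1+t}}\Big)\ge p,\qquad\mu=\mathbb P(S^*=0\mid Y^*=1)\le\Psi\big(\sqrt{\tau/t}\big).$$
Applying the bound $x\log(e/x)$ for binary entropy to both values of $S^*$ gives
$$H(Y^*\mid S^*)\le p\Big(1+\log2+\log\frac{p'}p+\mu\log\frac1p\Big)=p\tau^2\Big(\frac t{2(1+t)}+o(1)\Big)$$
as $\tau\to\infty$, because $\log\Psi(x)\sim-x^2/2$. Moreover $p\tau\le\varphi(\tau)$, so $\alpha p\tau^2\le\sigma^{-2}$. We can therefore fix $\tau$ such that, for all large $k$,
$$H(Y\mid\tilde{\boldsymbol\xi},\mathbf W)\le\frac{kt}{2\sigma^2}=\frac{k\sigma}2.\tag{12}$$

*Entropy of the configuration.* We have $\mathbb E\operatorname{dist}(\tilde\xi_1,I)\le t/(2|I|)$. Gibbs' inequality with the density proportional to $\exp(-\operatorname{dist}(\cdot,I)/\sqrt t)$ gives
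$$\mathsf h(\tilde\xi_1)-\mathsf h(\xi_1)\le\log\Big(1+\frac{2\sqrt t}{|I|}\Big)+\frac{\sqrt t}{2|I|}\le\sqrt t.$$
Since $Y$ is a function of $(\boldsymbol\xi,\mathbf W)$, symmetry of mutual information gives
$$H(Y\mid\mathbf W)=\mathsf h(\boldsymbol\xi)-\mathsf h(\boldsymbol\xi\mid Y,\mathbf W)=H(Y\mid\tilde{\boldsymbol\xi},\mathbf W)+\mathsf h(\tilde{\boldsymbol\xi})-\mathsf h(\tilde{\boldsymbol\xi}\mid Y,\mathbf W).$$
Define $v$ by $\mathsf h(\boldsymbol\xi\mid Y,\mathbf W)=\frac k2\log(2\pi ev)$. Apply the entropy power inequality for each value of $(Y,\mathbf W)$, and then Jensen's inequality for the convex function $x\mapsto\log(1+te^{-x})$. With (12) and the last two displays, this yields
$$\frac k2\log\Big(1+\frac tv\Big)\le\mathsf h(\tilde{\boldsymbol\xi}\mid Y,\mathbf W)-\mathsf h(\boldsymbol\xi\mid Y,\mathbf W)\le\frac k2\big(\sigma+2\sigma^{3/2}\big).$$
As $t=\sigma^3$, it follows that $\sigma^2/v\le1+O(\sqrt\sigma)$, with an absolute implied constant. Hence
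$$\frac1kH(Y\mid\mathbf W)=\frac12\log\frac{12}{2\pi ev}\le\log\frac1\sigma-\Gamma+O(\sqrt\sigma).\tag{13}$$

*Choice of one arrangement.* Take $\sigma$ small, a rational $\Delta$ slightly larger than $\sigma$, and then $k$ large. Rescale $I^k$ to the unit cube. By (11) and (13), both asserted bounds hold strictly on average over $\mathbf W$.

Now use independent copies of the random arrangement on many disjoint blocks of $k$ coordinates. Their union is an arrangement whose distortion and entropy per coordinate are the averages of those of the blocks. By the law of large numbers, some realization satisfies both bounds at once. ∎

By Theorem 6, for small $\eta$ this arrangement has exponentially more cells than its entropy suggests. A second layer makes the rare cells harmless: we add a small proportion of new coordinates and quantize them only over the likely cells.

**Theorem 9.** *For every $\varepsilon>0$ and all sufficiently large $n$ the following hold.*

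*(i) There are a box $B\subset\mathbb R^n$ and a size $K$ such that $D_3(B,K)\le\varepsilon s(B)^2$ and*
$$G_3(B,K)\le\frac1{2\pi e}+\varepsilon,\qquad G_2(B,K)\ge\frac1{12}-\varepsilon.$$

*(ii) For every $L\ge4$,*
$$\limsup_{K\to\infty}G_L([0,1]^n,K)\le\frac1{2\pi e}+\varepsilon.$$

*Proof.* (i) Fix a small $\eta>0$. Take $k$, $\Delta$ and the arrangement of Lemma 8, and let $J$ be its number of cells in $[0,1]^k$. Choose a positive integer $A$ such that $A/\Delta$ is an integer and $(A/\Delta)^\eta\ge J^{1/k}$. These choices do not depend on $n$. Put
$$b=\lfloor(1-\eta)n/k\rfloor,\qquad m=n-kb,\qquad B=[0,1]^{kb}\times[0,A]^m,\qquad R=\log\frac1\Delta-\Gamma+2\eta.$$
Then $s(B)=1$, $m\ge\eta n$ and $R>0$.

In the first round, use the arrangement on each of the $b$ blocks of $k$ coordinates. This divides $[0,1]^{kb}$ into $J^b$ cells. Call such a cell *likely* if its volume is at least $e^{-kbR}$, so that there are at most $e^{kbR}$ likely cells. The negative logarithm of the volume of the cell of a uniform point is a sum of $b$ independent, identically distributed variables, each of mean at most $k(R-\eta)$. By the law of large numbers, the total volume $u_n$ of the other cells tends to $0$ as $n\to\infty$.

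In the second round, subdivide $C\times[0,A]^m$, for each likely cell $C$, by the grid of step $\Delta$ in the last $m$ coordinates. Leave the other cells whole. Since $J^b\le(A/\Delta)^m$, the resulting partition $\mathcal P$ has
$$K\le e^{kbR}(A/\Delta)^m+J^b\le2|B|\,\Delta^{-n}e^{-kb(\Gamma-2\eta)}$$
cells. Its distortion is at most $(\Delta^2+u_nA^2)/12$. Therefore
$$\limsup_{n\to\infty}G(\mathcal P)\le\frac1{12}\,e^{-2(1-\eta)(\Gamma-2\eta)},\qquad\limsup_{n\to\infty}D(\mathcal P)\le\frac{\eta^2}{12}.$$
As $\eta\downarrow0$, the first bound tends to $e^{-2\Gamma}/12=1/(2\pi e)$. Proposition 7 now gives the assertions on $D_3$ and $G_3$.

If $G_2(B,K)<1/12$, then $G_3(B,K)\ge1/(2\pi e)$ implies $D_2(B,K)\le(\pi e/6)D_3(B,K)$. This is arbitrarily small for small $\eta$ and large $n$, so Theorem 6(i) gives the assertion on $G_2$.

(ii) For each integer $t\ge1$, a grid divides $[0,1]^n$ into $t^nA^{kb}$ translates of $B/(tA)$. Subdividing each like $\mathcal P$ gives a partition made in three rounds. It has $K_t=t^nA^{kb}K$ cells and normalized distortion $G(\mathcal P)$. Proposition 7 proves the claim along the sequence $K_t$. It extends to all sizes, because $D_L$ is nonincreasing in the size and $K_{t+1}/K_t\to1$. ∎

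By (1), the constant $1/(2\pi e)$ in Theorem 9 cannot be improved at any depth. In this model, passing from a basis to a frame brings none of the space-filling gain, while passing to a deep representation brings all of it. The order of limits matters: the overload tends to zero for each fixed $n$ and $K$. Lemma 8 shows that the dimension-free bound of Theorem 6(i) would be false with entropy in place of $\log K$. The networks in Theorem 9 are very wide, and we have not tried to economize on neurons.

Two questions remain open. The first is whether two hidden layers suffice in Theorem 9(ii). The second is whether depth helps when every configuration must be counted.

In the plane, the answer to the second question is no. A ReLU partition arises by successive straight cuts of single cells, and each cut adds one cell and at most four sides. A partition of a rectangle into $K$ cells thus has at most $4K$ one-chains and $8K$ flags, so Theorem 3 gives $G\ge1/12$ at every depth.

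In $\mathbb R^3$ this counting argument fails. A first layer can divide a large box into unit cubes and compute the functions $\operatorname{dist}(x_i,2\mathbb Z)$ on it. A second-layer neuron with input $\sum_i\operatorname{dist}(x_i,2\mathbb Z)-3/2$ then cuts every cube into two cells with seven facets each; compare the study of average facet numbers in [18]. Theorem 3 does show what any gain without overload would require: for some $d$, the cells must have on average more $d$-chains than a cube.
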